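\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\DM}{\mathcal{D}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\Cs}{C_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}
\title{The Price of Slimmability: Exact Accuracy Limits of Superposition Training over Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slimmable neural network (SNN) stores models of several widths in one parameter vector. Slimmable federated learning (SlimFL) uses this to turn every decoded prefix of a transmission into a working model. However, it is not known how much accuracy the nesting itself costs when training is perfect. This paper determines the cost for wide two-layer networks under the squared loss, with widths obtained by masking alone. Separately designed networks of width $m$ attain the Maurey--Jones--Barron error $\sigma^2/m$. We prove that a single SNN attains $(\Cs\sigma^2+o(1))/m$ at all widths simultaneously, where $\Cs=\min_{y>1}(y-1)/\ln^2y=1.544\ldots$, and that no smaller constant is possible. For any finite set of widths, we give the exact asymptotic minimax loss of superposition training (ST). The constant $\Cs$ is also sharp for ordinary ReLU networks with unrestricted weights and an explicit target. For these networks we find the whole trade-off between the half-width and full-width errors. Their best common inflation factor is $(1+\sqrt2)/2$, and it is reached with the ST ratio $3-2\sqrt2$.
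\end{abstract}

\section{Introduction}\label{sec:1}
\subsection{Background and Motivation}
\IEEEPARstart{E}{dge} devices differ in their energy budgets and link qualities, so no single model size suits all of them. A slimmable neural network (SNN) addresses this by letting a device run only a leading part of each layer~\cite{yu19,us19}. Slimmable federated learning (SlimFL)~\cite{slimfl,baek22} matches this structure to the wireless channel. The model is split into a left half (LH) and a right half (RH), which are sent by superposition coding (SC). A receiver that decodes only the LH obtains the 0.5x model, and one that decodes both obtains the 1.0x model. The two are fitted together by superposition training (ST), which weights their losses by ratios $w_1$ and $w_2$. SlimFL avoids width-specific batch normalization, so each of its models is a masked copy of the same parameters.

The convergence theorem of~\cite{slimfl} bounds the gap to the optimum of this joint objective. It does not say how good that optimum is. The LH has to serve as a complete predictor, and also as one half of a larger predictor. The baseline of~\cite{slimfl} that trains the two widths separately, called Vanilla FL-1.5x, has no such constraint. This leads to our question: \emph{how much worse is the best SNN than the best separate networks of the same widths, and does the gap grow without bound as more widths are added?} We call the ratio of the errors the \emph{price of slimmability}.

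The difficulty is already visible with one hidden layer. A good network of width $m$ typically averages $m$ neurons with output weights near $1/m$. In an SNN, these weights cannot be lowered when the width grows. Later neurons must therefore be spent on undoing earlier ones, and the problem is to spend as few as possible.

\subsection{Contributions}
Throughout the paper,
\begin{equation}\label{eq:C}
\Cs=\min_{y>1}\frac{y-1}{\ln^2y}=1.5441\ldots,
\end{equation}
and $R=4.9215\ldots$ denotes the minimizer. Our results are as follows.
\begin{itemize}
\item We determine the asymptotic minimax ST loss for arbitrary widths and ST ratios. It is given by an explicit convex program (see \textbf{Theorem~\ref{th:finite}}).
\item We construct one SNN that meets the Maurey--Jones--Barron bound at every width up to the asymptotic factor $\Cs$, and we show that $\Cs$ is optimal (see \textbf{Theorem~\ref{th:all}}).
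\item We prove that ReLU networks with arbitrary weights and biases pay the same price on an explicit target, and we find their exact two-width trade-off (see \textbf{Theorem~\ref{th:relu}}). The converse rests on a nested form of the Welch bound (see \textbf{Lemma~\ref{lem:welch}}).
\item We derive the ST ratio that balances the two widths (see \textbf{Proposition~\ref{pr:st}}) and a square-root law for the cost of an unreliable RH under SC (see \textbf{Proposition~\ref{pr:sc}}).
\end{itemize}
These results concern what an SNN can represent. The lower bounds thus apply to every training algorithm, with or without distillation. The upper bounds are existence statements.

\subsection{Organization}
Sec.~\ref{sec:2} reviews earlier work. Sec.~\ref{sec:3} defines the model, and Sec.~\ref{sec:4} describes the construction. Sec.~\ref{sec:5} states the theorems and their consequences for SlimFL, and Sec.~\ref{sec:6} concludes. The lemmas and theorems are proved in the appendices. Table~\ref{tab:not} collects the main symbols.

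\begin{table}[t]
\caption{Main Symbols}\label{tab:not}
\centering\footnotesize
\begin{tabular}{c|l}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\\midrule
$\DM$, $f$&Set of admissible neurons, target function\\
$f_m$&Output of the SNN at width $m$\\
$S$, $n$&Number of width configurations, full width\\
$r_i$, $w_i$&Shrink ratio and ST ratio of configuration $i$\\
$\sigma^2$&Maurey--Jones--Barron constant $1-\|f\|^2$\\
$\kappa_i$&Price paid by configuration $i$\\
$\Cs$, $R$&Minimum and minimizer in (\ref{eq:C})\\
$H_S$&Harmonic number $\sum_{i=1}^S1/i$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:2}
\subsection{Slimmable and Nested Networks}
SNNs were introduced with a separate batch normalization for each width~\cite{yu19}. Yu and Huang~\cite{us19} extended them to arbitrary widths, supported by an informal argument about the partial sums in one layer. For linear networks, nested dropout and ordered dropout recover truncated singular value decompositions, so nesting is free~\cite{rippel,fjord}. For nonlinear networks, the comparisons with separate training that we know are empirical. They show both gains and losses~\cite{us19,slimfl,convnext}, and they mix approximation with optimization and generalization. In this paper, we isolate the approximation error.

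\subsection{Dictionary Approximation and Series Expansions}
Maurey, Jones, and Barron~\cite{pisier,jones,barron} proved that $m$ neurons give squared error $\sigma^2/m$ in any input dimension. The greedy proof adds neurons one at a time, but it rescales all earlier weights at each step. It therefore does not produce a masked SNN.

An SNN that runs at every width is a series expansion with fixed coefficients. The best published rates that we know for such expansions over general dictionaries come from greedy algorithms. In norm, the sharp exponent of matching pursuit is about $0.182$~\cite{ks}. Nelson and Temlyakov obtained $2/7$~\cite{nt}, and shrinkage gives exponents approaching $0.305$~\cite{ks}. Theorem~\ref{th:all} gives an expansion with the optimal exponent $1/2$ and the optimal leading constant. Our construction uses a representation of the target and is not greedy, so it does not determine the best rate of greedy algorithms.

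\subsection{Successive Refinement and Welch Bounds}
Our question is an analogue of successive refinement in source coding~\cite{ec}, where the loss under squared error is also bounded by a universal constant~\cite{lb}. A classical problem of the same kind asks for a point sequence whose prefixes are all evenly spread~\cite{dbe}.

For a single width, our lower bound is the trace--rank argument behind the Welch bounds~\cite{welch,dhc} and Vyb\'iral's inequality for Schur products~\cite{vyb}. We extend it to nested widths by following a spectral potential through rank-one updates, a technique familiar from~\cite{bss}. Our upper bound uses control variates~\cite{ps}, the Hoeffding decomposition~\cite{hoeff}, and a classical rearrangement argument~\cite{kadets}.

\section{SNN Model and Training Objective}\label{sec:3}
\subsection{Two-Layer Slimmable Networks}
Let $\HM$ be a real Hilbert space, such as $L^2$ of the input distribution. Let $\DM\subset\HM$ be the set of functions that one hidden neuron can compute. An SNN is a finite or infinite sequence of pairs $(c_j,g_j)\in\RB\times\DM$. Masking all but its first $m$ neurons gives
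\begin{equation}
f_m=\sum\nolimits_{j=1}^mc_jg_j .
\end{equation}
The coefficients are unrestricted, and neurons may be repeated. If $f$ is the regression function, then $\|f-f_m\|^2$ is the excess squared risk at width $m$. We call it the \emph{error}.

\subsection{Superposition Training Loss}
Fix shrink ratios $0=r_0<r_1<\cdots<r_S=1$, and put $n_i=\lceil r_in\rceil$ and $\delta_i=r_i-r_{i-1}$. Neurons $n_{i-1}+1,\ldots,n_i$ form the $i$-th \emph{segment}. For ST ratios $w_i>0$ with $\sum_iw_i=1$, the ST loss is
\begin{equation}\label{eq:st}
\sum\nolimits_{i=1}^Sw_i\|f-f_{n_i}\|^2 .
\end{equation}
As in the analysis of~\cite{slimfl}, every width is scored against the ground truth. SlimFL has $S=2$ and $r_1=1/2$. For a vector $\lambda\in\RB^S$, we write $\lambda[i,j]=\lambda_i+\cdots+\lambda_j$.

\section{Sliding-Window Construction}\label{sec:4}
The construction maintains an average of many groups of neurons. At each step, the oldest group is enlarged by a factor of about $R$ while its total weight is preserved. Changing the weight of an existing neuron costs one unit of width, because it is done by appending a copy of that neuron.

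\subsection{Cells and Blocks}
For each integer $\nu\ge0$, divide $[\nu,\nu+1)$ into $2^{\lfloor\nu/3\rfloor}$ equal half-open \emph{cells}. A cell $I$ with length $|I|$ and left endpoint $t_I$ has the \emph{size}
\[
B_I=\big\lceil |I|R^{t_I}\big\rceil .
\]
The translate $I+1$ consists of one or two cells. Denote the first of them by $I^+$. Since $|I|R^{t_I}\ge1$ and $R>4$, we have $B_{I^+}>2|I|R^{t_I}>B_I$.

A \emph{block} of size $b$ is a sum $Y=\sum_{l=1}^b\beta_lg_l$ with $g_l\in\DM$. It will later be chosen close to $bf$. Give each cell $I$ its own block $Y_I$, and define its group $X_I$ as follows. A cell of the form $I^+$ gets a block of size $B_{I^+}-B_I$, and $X_{I^+}=X_I+Y_{I^+}$. Any other cell $I$ gets a block of size $B_I$, and $X_I=Y_I$. In both cases $X_I$ has $B_I$ neurons. List the blocks from left to right as $Y_1,Y_2,\ldots$, with sizes $b_1,b_2,\ldots$.

\subsection{Checkpoints}
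If $t$ is the left endpoint of a cell, then so is $t+1$. Define the \emph{checkpoint} $F_t$ and its width $m_t$ by
\begin{equation}\label{eq:window}
F_t=\sum_{I\subset[t,t+1)}\frac{|I|}{B_I}X_I,\qquad
m_t=\sum_{I\subset[0,t+1)}B_I .
\end{equation}
Let $I=[t,t')$ be a cell. Passing from $F_t$ to $F_{t'}$ removes $I$ from the window and adds the cells of $I+1$. Every neuron of $X_I$ occurs in $X_{I^+}$, so $F_{t'}-F_t$ is a sum of $m_{t'}-m_t$ neurons. Appending these neurons, in any order, produces an SNN with $f_{m_t}=F_t$ for all $t$.

\begin{lemma}[\textbf{Weights at a checkpoint}]\label{lem:window}
Let $[t,t')$ be a cell, $K=1/(t'-t)$, and $M=R^{t+1}/\ln R$. Then $F_t=\sum_{j\le J}u_jY_j$, where $J=O(K)$, $\sum_{j\le J}b_j\le m_t$, $0\le u_j\le R^{-t}$, and
\[
\sum\nolimits_jb_ju_j=1,\qquad \sum\nolimits_jb_ju_j^2\le R^{1/K}\,\Cs/M .
\]
Moreover, $m_{t'}-m_t=O(M/K)$ and $m_{t'}\le M+O(M/K)$. All implied constants are absolute.
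\end{lemma}
The proof is in Appendix~\ref{app:l1}.

\section{Analysis of the Price of Slimmability}\label{sec:5}
\subsection{Assumptions}
We use the hypotheses of the Maurey--Jones--Barron theorem.
\begin{assumption}[\textbf{Bounded neurons}]\label{as:1}
$\|g\|\le1$ for all $g\in\DM$.
\end{assumption}
\begin{assumption}[\textbf{Barron-type target}]\label{as:2}
The target $f$ lies in the closed convex hull of $\DM$. We put $\sigma^2=1-\|f\|^2$.
\end{assumption}
Any target of finite variation norm is covered after rescaling it and replacing $\DM$ by $\DM\cup(-\DM)$.

\subsection{Exact Price for General Dictionaries}
We need two more lemmas, proved in Appendices~\ref{app:l2} and~\ref{app:l3}. The first provides deterministic blocks whose errors add up like those of independent samples.

\begin{lemma}[\textbf{Almost orthogonal blocks}]\label{lem:blocks}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $b_1,b_2,\ldots$ be positive integers. There are blocks $Y_j=\sum_{l=1}^{b_j}\beta_{jl}g_{jl}$ with $\sum_l\beta_{jl}^2\le24b_j$ such that, for all $J$ and all $u\in\RB^J$,
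\begin{multline}\label{eq:blocks}
\Big\|\sum_{j\le J}u_j(Y_j-b_jf)\Big\|\le\sigma\Big(\sum_{j\le J}b_ju_j^2\Big)^{1/2}\\
+7J\Big(\sum_{j\le J}b_j\Big)^{1/4}\max_j|u_j| .
\end{multline}
\end{lemma}

The second extends the inequality $\|A\|_F^2\ge(\tr A)^2/\rank A$ to a sequence of low-rank updates. The matrices need not commute or be positive semidefinite.

\begin{lemma}[\textbf{Nested Welch bound}]\label{lem:welch}
Let $A_0=0$, and let $A_1,\ldots,A_S$ be real symmetric matrices with $\rank(A_i-A_{i-1})\le k$. Then
\begin{equation}\label{eq:welchS}
\sum_{i=1}^S\|A_i\|_F^2\ge\frac{\Cs}{kH_S}\Big(\sum_{i=1}^S\ln\frac{i+1}{i}\,\tr A_i\Big)^2 .
\end{equation}
If $S=2$, then for every $\rho\in(0,1)$ we also have
\begin{multline}\label{eq:welch2}
\rho^2\|A_1\|_F^2+(1-\rho^2)\|A_2\|_F^2\\
\ge\frac{1+\rho}{2k}\big(\rho\tr A_1+(1-\rho)\tr A_2\big)^2 .
\end{multline}
\end{lemma}

For $0<\sigma<1$, the \emph{simplex dictionary} is $\{f+\sigma e_j:j\ge1\}$, where $\|f\|^2=1-\sigma^2$ and the $e_j$ are orthonormal and orthogonal to $f$. It satisfies both assumptions. It is the worst case in the next two theorems, which are proved in Appendices~\ref{app:t1} and~\ref{app:t2}.

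\begin{theorem}[\textbf{Minimax ST loss}]\label{th:finite}
Fix $r$, $w$, and $0<\sigma<1$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\min_{\lambda\ge0,\;\lambda[1,S]=1}\ \sum_{i=1}^S\delta_i\max_{i\le j\le S}\frac{\lambda[i,j]^2}{w[i,j]} .
\end{equation}
Under Assumptions~\ref{as:1} and~\ref{as:2}, some SNN of width $n$ has ST loss at most
\[
(1+o(1))\frac{\sigma^2}{\Gamma n}\qquad(n\to\infty),
\]
uniformly in $\HM$, $\DM$, and $f$. For the simplex dictionary, every SNN has ST loss at least $(1-o(1))\sigma^2/(\Gamma n)$.
\end{theorem}

For $S=1$ we get $\Gamma=1$, which is the classical bound. Separate networks therefore have the minimax weighted error $(1+o(1))(\sigma^2/n)\sum_iw_i/r_i$, and the price is $(\Gamma\sum_iw_i/r_i)^{-1}$. The next theorem implies that this never exceeds $\Cs$.

\begin{theorem}[\textbf{Price of all widths}]\label{th:all}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is an infinite SNN such that
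\begin{equation}\label{eq:main}
\|f-f_m\|^2\le\frac{\Cs\sigma^2}{m}+\frac{C_0}{m^{15/14}}\quad\text{for all }m\ge1,
\end{equation}
where $C_0$ is an absolute constant. For the simplex dictionary, every infinite SNN satisfies
\[
\limsup_{m\to\infty}\,m\|f-f_m\|^2\ge\Cs\sigma^2 .
\]
\end{theorem}

\subsection{Exact Price for ReLU Networks}
A ReLU network can cancel old neurons in more ways than by repeating them, so the simplex dictionary might overstate its price. We show that it does not, both for two widths and in the limit of many widths.

Let the input $x\in\RB^d$ have the density proportional to $(1+|x|^2)^{-(d+3)/2}$, which is a scaled Student distribution with three degrees of freedom. For a unit vector $\omega\in\RB^{d+1}$, put $g_\omega(x)=|\omega\cdot(1,x)|$. The target is the average over the sphere,
\begin{equation}\label{eq:target}
f(x)=\EB_\omega\, g_\omega(x)=\text{const}\cdot\sqrt{1+|x|^2}.
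\end{equation}
The neurons are all functions $\relu(v\cdot x+v_0)$. We take $S$ segments of $k$ neurons each, so $n=Sk$. With $S$ fixed, let $k,d\to\infty$ along any sequence in one of two regimes:
\[
\begin{array}{lll}
q=1:& n=o(d), &\sigma_1^2=1-2/\pi,\\[2pt]
q=2:& d=o(n),\ n=o(d^2),\quad&\sigma_2^2=1-3/\pi.
\end{array}
\]
Let $E_m$ be the infimum of the error over all ReLU networks of width $m$. A price vector $\kappa\in\RB^S$ is \emph{achievable} if some sequence of ReLU SNNs satisfies
\[
\limsup\ \|f-f_{ik}\|^2/E_{ik}\le\kappa_i,\qquad i=1,\ldots,S.
\]

\begin{theorem}[\textbf{Price for ReLU networks}]\label{th:relu}
In either regime, $E_{ik}=(1+o(1))\sigma_q^2/(ik)$, and the following hold.
\begin{enumerate}
\item[(a)] For every $S$, the vector $(\Cs,\ldots,\Cs)$ is achievable. Every achievable vector satisfies
\begin{equation}\label{eq:relu}
\max_i\kappa_i\ge\frac1{H_S}\sum_{i=1}^S\frac{\kappa_i}{i}\ge\Cs\frac{\ln^2(S+1)}{H_S^2},
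\end{equation}
and the right side tends to $\Cs$ as $S\to\infty$.
\item[(b)] For $S=2$, a vector is achievable if and only if, for some $\rho\in(0,1]$,
\begin{equation}\label{eq:curve}
\kappa_1\ge\frac{(1+\rho)^2}{4\rho},\qquad\kappa_2\ge1+\frac\rho2 .
\end{equation}
\end{enumerate}
The same statements hold if each width may add its own affine function of $x$ to the output at no cost.
\end{theorem}
The proof is in Appendix~\ref{app:t3}.

\subsection{Insights for SlimFL}
The comparisons below are asymptotic and, unless stated otherwise, refer to the setting of Theorem~\ref{th:relu}.

\subsubsection{Asymmetry of the two widths}
By (\ref{eq:curve}), an optimal 0.5x model is compatible with a 1.0x error of $3/2$ times the optimum, and with nothing smaller. The reverse demand is much more expensive. As the 1.0x model approaches optimality, the price of the 0.5x model tends to infinity.

\subsubsection{Memory at equal accuracy}
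Separate models need $(S+1)n/2$ neurons in total. Since the error is inversely proportional to the width, an SNN matches all of them once each of its widths is multiplied by the price. For the six widths examined in~\cite{slimfl}, $1.55n$ neurons suffice in place of $3.5n$. For two widths, $1.21n$ suffice in place of $1.5n$.

\subsubsection{Cancellation and rescaling}
In Sec.~\ref{sec:4}, a fraction $1/R\approx20\%$ of the neurons only reduce the weights of earlier ones. This overhead comes from pure masking. With one free output gain per width, the greedy construction of~\cite{jones,barron} attains $\sigma^2/m$ at all widths, up to an arbitrarily small slack. Output averaging of this kind is suggested in~\cite{us19}. Theorem~\ref{th:all} shows that its worst-case value is exactly the factor $\Cs$.

\subsubsection{Design of ST and SC}
The ratio $w_1=1/2$ recommended in~\cite{slimfl} minimizes the variance term of a convergence bound. Balancing the approximation errors leads to a different ratio, as Table~\ref{tab:val} illustrates.

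\begin{proposition}[\textbf{Balanced ST ratio}]\label{pr:st}
For $S=2$, the optimal ST loss is $(1+\sqrt{w_1}+o(1))\sigma_q^2/n$. The prices of any SNNs attaining it converge to the equality point of (\ref{eq:curve}) with $\rho=\sqrt{w_1}$. The larger of the two prices is minimized by $w_1=3-2\sqrt2$, and then both equal $(1+\sqrt2)/2$.
\end{proposition}
\begin{proof}
Along any subsequence on which the prices converge, $n/\sigma_q^2$ times the ST loss tends to $2w_1\kappa_1+w_2\kappa_2$. At the equality points of (\ref{eq:curve}), this is $1+(\rho+w_1/\rho)/2$. Its unique minimum is $1+\sqrt{w_1}$, at $\rho=\sqrt{w_1}$. Along the same curve, $\kappa_1$ decreases and $\kappa_2$ increases in $\rho$. They meet when $\rho^2+2\rho=1$, that is, at $\rho=\sqrt2-1$.
\end{proof}

\begin{proposition}[\textbf{Square-root law under SC}]\label{pr:sc}
Suppose that a two-width SNN is delivered by SC. Let the LH be decoded with probability $p_1$, and both halves with probability $p_2\in(0,p_1)$. Put $\varepsilon=1-p_2/p_1$. Given that a model is received, the smallest expected error is $(1+\sqrt\varepsilon+o(1))E_n$.
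\end{proposition}
\begin{proof}
The conditional expected error is (\ref{eq:st}) with $w_1=\varepsilon$. Apply Proposition~\ref{pr:st}.
\end{proof}
If both widths could be optimal, the factor would be $1+\varepsilon$. Losing the RH in $1\%$ of receptions thus raises the optimal error by $10\%$ instead of $1\%$.

\begin{table}[t]
\caption{Two-Width Prices Computed from Proposition~\ref{pr:st}}\label{tab:val}
\centering\small
\begin{tabular}{c|cc|cc}
\toprule
&\multicolumn{2}{c|}{\textbf{Price}}&\multicolumn{2}{c}{\textbf{Weighted error}$/E_n$}\\
$w_1$&0.5x&1.0x&SNN&Separate\\\midrule
$0.01$&3.025&1.050&1.100&1.010\\
$3-2\sqrt2$&1.207&1.207&1.414&1.172\\
$0.3$&1.093&1.274&1.548&1.300\\
$0.5$&1.030&1.354&1.707&1.500\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:6}
Requiring every prefix of a two-layer network to be a good model raises the dimension-free worst-case error by the sharp asymptotic factor $1.544\ldots$. For the two widths of SlimFL, the balanced factor is $(1+\sqrt2)/2$. ReLU networks pay both prices on an explicit target. Several questions remain. For ReLU networks with a fixed $S\ge3$, we only bound the achievable region, and (\ref{eq:relu}) is informative only for large $S$. For targets that separate networks approximate faster than $1/m$, Theorem~\ref{th:all} does not bound the ratio of the errors. It would also be useful to know the price for deep networks, and whether gradient-based ST finds the cancellations that attain it.

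\appendices
\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:window}}\label{app:l1}
\begin{proof}
The blocks in $X_I$ belong to cells whose left endpoints are congruent to $t_I$ modulo one. Distinct cells in $[t,t+1)$ have distinct residues, so their groups share no block. Let $J$ be the number of cells in $[0,t+1)$. Summing a geometric series gives $J=O(K)$. For $j\le J$, put $u_j=|I|/B_I$ if $Y_j$ occurs in the group of a cell $I\subset[t,t+1)$, and $u_j=0$ otherwise. Then $u_j\le R^{-t}$ and $\sum_jb_ju_j=\sum_I|I|=1$. These cells have length at most $1/K$, so
\begin{align*}
\sum_jb_ju_j^2&=\sum_I\frac{|I|^2}{B_I}\le\sum_I|I|R^{-t_I}\\
&\le R^{1/K}\int_t^{t+1}R^{-s}\,ds=R^{1/K}\frac{R-1}{M\ln^2R}.
\end{align*}
The block of a cell $I$ has size at most $B_I$. Hence
\[
\sum_{j\le J}b_j\le m_t\le J+\int_0^{t+1}R^s\,ds\le J+M .
\]
Finally, $m_{t'}-m_t\le2+R^{t+2}/K$. Since $K^2=O(M)$, both this quantity and $J$ are $O(M/K)$.
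\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:l2}
\begin{proof}
Write $Z_j=Y_j-b_jf$, and let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}(Z_1,\ldots,Z_{j-1})$. We choose the blocks in turn so that $\sum_l\beta_{jl}^2\le24b_j$ and
\begin{equation}\label{eq:one}
\|Z_j\|^2\le b_j\sigma^2+12\sqrt{jb_j},\quad\|P_jZ_j\|^2\le12\sqrt{jb_j}.
\end{equation}
Fix $j$ and $V_j$, and put $b=b_j$. By continuity, it suffices to obtain these bounds with $11$ in place of $12$ when $f$ is a finite convex combination. Then $f=\EB g$ for a finitely supported random $g\in\DM$, and $\EB\|g-f\|^2\le\sigma^2$. Let $g_1,\ldots,g_b$ be independent copies of $g$.

If $b\le j$, take all $\beta_l=1$. Some outcome has $\|Z_j\|^2\le b\sigma^2\le\sqrt{jb}$, which is enough.

Now let $b>j$. The centered random variables $\langle v,g-f\rangle$, $v\in V_j$, form a space of dimension at most $j$. Let $\{\phi_a(g)\}$ be an orthonormal basis of this space, and put
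\[
\Phi(g,g')=\sum\nolimits_a\phi_a(g)\phi_a(g'),\quad \psi(g)=\EB_{g'}[\Phi(g,g')g'] .
\]
Here $\psi(g)$ is the least-squares regression of $g-f$ on the $\phi_a$. Thus $\xi(g)=g-f-\psi(g)$ is centered, $\EB\|\xi\|^2\le\sigma^2$, and $P_j\xi=0$. Choose
\[
\beta_l=1-\frac1{b-1}\sum\nolimits_{i\ne l}\Phi(g_i,g_l).
\]
With $Q_{il}=\Phi(g_i,g_l)g_l-\psi(g_i)$, this gives
\[
Z_j=\sum_l\xi(g_l)-Q,\qquad Q=\frac1{b-1}\sum_{(i,l):\,i\ne l}Q_{il}.
\]
Each $Q_{il}$ has conditional mean zero given $g_i$, and also given $g_l$. Hence terms with different index sets $\{i,l\}$ are uncorrelated, and all of them are uncorrelated with $\sum_l\xi(g_l)$. Since $\EB\|Q_{il}\|^2\le\EB\Phi^2\le j$, we get $\EB\|Q\|^2\le4j\binom b2/(b-1)^2\le4j$. Therefore
\[
\EB\|Z_j\|^2\le b\sigma^2+4j,\qquad\EB\|P_jZ_j\|^2\le4j .
\]
Also $\EB\sum_l(\beta_l-1)^2\le bj/(b-1)\le2j$. Consequently, some outcome satisfies
\begin{multline*}
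\|Z_j\|^2+\sqrt{b/j}\,\Big(\|P_jZ_j\|^2+\sum\nolimits_l(\beta_l-1)^2\Big)\\
\le b\sigma^2+10\sqrt{jb}\le11b .
\end{multline*}
For this outcome, both terms in the parentheses are at most $11\sqrt{jb}\le11b$. This proves (\ref{eq:one}) and $\sum_l\beta_l^2\le2b+22b$.

The vectors $Z_j-P_jZ_j$ are mutually orthogonal, so
\begin{align*}
\Big\|\sum_ju_jZ_j\Big\|&\le\Big(\sum_ju_j^2\|Z_j\|^2\Big)^{1/2}+\sum_j|u_j|\,\|P_jZ_j\|\\
&\le\sigma\Big(\sum_jb_ju_j^2\Big)^{1/2}+2\sqrt{12}\sum_j|u_j|(jb_j)^{1/4}.
\end{align*}
H\"older's inequality gives $\sum_{j\le J}(jb_j)^{1/4}\le J(\sum_{j\le J}b_j)^{1/4}$, and (\ref{eq:blocks}) follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:welch}}\label{app:l3}
\begin{proof}
Call a bounded function $G\ge0$ on $\RB$ \emph{unimodal} if all sets $\{G>y\}$ are intervals. For such a $G$ and symmetric matrices $A,A'$, we claim that
\begin{equation}\label{eq:inter}
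|\tr G(A)-\tr G(A')|\le\rank(A-A')\,\sup G .
\end{equation}
Adding $vv^{\mathsf T}$ to a symmetric matrix raises the number of eigenvalues in any upper half-line by $0$ or $1$. This is eigenvalue interlacing~\cite[Sec.~4.3]{hj}. Hence a rank-one update of either sign changes the number of eigenvalues in any interval by at most one. Write $A-A'$ as a sum of $\rank(A-A')$ such updates, apply this to $\{G>y\}$, and integrate over $0<y<\sup G$. This gives (\ref{eq:inter}).

For $1\le i\le S+1$, define the potential
\[
G_i(u)=\int_i^{S+1}\Big(\frac{2u}s-u^2\Big)_+ds .
\]
Then $G_{S+1}=0$, and $G_i$ is continuous and vanishes outside $(0,2/i)$. Let $i\le S$ and $0<u<2/i$, and put $\tau=\min\{2/u,S+1\}$. Maximizing a quadratic gives
\[
G_i(u)=2u\ln\frac\tau i-u^2(\tau-i)\le\frac{\ln^2(\tau/i)}{\tau-i}\le\frac1{\Cs i}.
\]
The derivative $G_i'(u)=2\ln(\tau/i)-2u(\tau-i)$ is continuous on $(0,2/i)$ and tends to zero as $u\uparrow2/i$. It decreases for $u<2/(S+1)$, and for larger $u$ we have $G_i''(u)=2i-2/u$. Thus $G_i'$ first decreases and then increases to zero. It can change sign only from positive to negative, so $G_i$ is unimodal.

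Put $\lambda_i=\ln\frac{i+1}i$. For all real $u$,
\[
2\lambda_iu-u^2=\int_i^{i+1}\Big(\frac{2u}s-u^2\Big)ds\le G_i(u)-G_{i+1}(u).
\]
Sum this over the eigenvalues of $A_i$ and over $i$. Using $G_1(0)=0$, $G_{S+1}=0$, and (\ref{eq:inter}), we obtain
\begin{multline*}
\sum\nolimits_i\big(2\lambda_i\tr A_i-\|A_i\|_F^2\big)\\
\le\sum\nolimits_i\big(\tr G_i(A_i)-\tr G_i(A_{i-1})\big)\le\frac{kH_S}{\Cs}.
\end{multline*}
Replacing every $A_i$ by $\theta A_i$ and maximizing over $\theta\in\RB$ yields (\ref{eq:welchS}).

For (\ref{eq:welch2}), let $\varphi_1(u)=2\rho u-\rho^2u^2$ and $\varphi_2(u)=2(1-\rho)u-(1-\rho^2)u^2$. The function $G=(\varphi_2)_+$ is unimodal with maximum $(1-\rho)/(1+\rho)$. The function $\varphi_1+G=\max\{\varphi_1,\,2u-u^2\}$ is at most $1$ and vanishes at $0$. Since $\rank A_1\le k$, (\ref{eq:inter}) gives
\begin{align*}
\tr\varphi_1(A_1)+\tr\varphi_2(A_2)&\le\tr(\varphi_1+G)(A_1)+k\frac{1-\rho}{1+\rho}\\
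&\le\frac{2k}{1+\rho}.
\end{align*}
The same scaling argument finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:finite}}\label{app:t1}
Let $\lambda$ attain the minimum in (\ref{eq:Gamma}). Note that $\Gamma\ge\delta_1>0$.

\subsection{Lower Bound}
For the simplex dictionary, let $u^{(m)}_j$ be the total coefficient of $f+\sigma e_j$ in $f_m$, and let $s_m=\sum_ju^{(m)}_j$. Then
\begin{equation}\label{eq:simplex}
\|f-f_m\|^2=(1-\sigma^2)(1-s_m)^2+\sigma^2|u^{(m)}|^2 .
\end{equation}
We may assume that the ST loss is $O(1/n)$, so that $s_{n_i}\to1$ for each $i$. Follow each coordinate of $u^{(n_i)}$ as $i$ goes from $1$ to $S$, and list the maximal runs $[i,j]$ on which it has a constant nonzero value $u$. At most $n_i-n_{i-1}\le\delta_in+1$ runs start at $i$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\sum_i\lambda_is_{n_i}\Big)^2&=\Big(\sum_{\rm runs}u\,\lambda[i,j]\Big)^2\\
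&\le\sum_{\rm runs}u^2w[i,j]\cdot\sum_{\rm runs}\frac{\lambda[i,j]^2}{w[i,j]}\\
&\le\Big(\sum_iw_i|u^{(n_i)}|^2\Big)\big(\Gamma n+O(1)\big).
\end{align*}
The left side tends to $1$, so (\ref{eq:simplex}) gives the lower bound.

\subsection{Optimal Weights}
We first show that $\lambda$ remains optimal when the constraint $\lambda\ge0$ is dropped. Take any real vector with partial sums $\Lambda_0=0,\Lambda_1,\ldots,\Lambda_S=1$. Replace these by $\Lambda_i'=\min\{1,\max_{0\le l\le i}\Lambda_l\}$, which are the partial sums of a feasible vector. For $i\le j$,
\[
0\le\Lambda_j'-\Lambda_{i-1}'\le\max_{i\le l\le j}|\Lambda_l-\Lambda_{i-1}| .
\]
Since $w[i,l]\le w[i,j]$, the objective does not increase.

The objective is a sum of maxima of smooth convex functions, so at $\lambda$ it has a subgradient with equal coordinates. This means that there are $a_{ij}\ge0$, $i\le j$, with three properties. First, $\sum_ja_{ij}=\delta_i$. Second, $a_{ij}>0$ only if $j$ attains the $i$-th maximum in (\ref{eq:Gamma}). Third, the sum of $a_{ij}\lambda[i,j]/w[i,j]$ over the intervals $[i,j]\ni l$ does not depend on $l$. Multiplying this sum by $\lambda_l$ and adding over $l$ shows that it equals $\Gamma$. With $u_{ij}=\lambda[i,j]/(\Gamma w[i,j])\ge0$, we obtain
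\begin{equation}\label{eq:kkt}
\sum_{[i,j]\ni l}a_{ij}u_{ij}=1,\qquad\sum_lw_l\sum_{[i,j]\ni l}a_{ij}u_{ij}^2=\frac1\Gamma .
\end{equation}
We will let about $a_{ij}n$ neurons carry the weight $u_{ij}/n$ in configurations $i$ through $j$. Segment $l$ must have room to overwrite the weights that expire at $l-1$. That is, we need
\begin{equation}\label{eq:room}
\sum\nolimits_{i:\,u_{i,l-1}>0}a_{i,l-1}\le\delta_l\qquad(2\le l\le S).
\end{equation}
Suppose that $a_{i,l-1}u_{i,l-1}>0$. For $j\ge l$, the second property gives
\[
\frac{(\lambda[i,l-1]+\lambda[l,j])^2}{w[i,l-1]+w[l,j]}\le\frac{\lambda[i,l-1]^2}{w[i,l-1]} .
\]
Expanding the square yields $u_{i,l-1}\ge2\bar u$, where $\bar u=\max_ju_{lj}$. Subtracting the first identity of (\ref{eq:kkt}) at $l-1$ and at $l$ gives
\[
\sum\nolimits_ia_{i,l-1}u_{i,l-1}=\sum\nolimits_ja_{lj}u_{lj}\le\delta_l\bar u .
\]
If $\bar u=0$, the sum in (\ref{eq:room}) is zero. Otherwise it is at most $\delta_l/2$.

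\subsection{Completing the Proof of Theorem~\ref{th:finite}}
We define sets $W_{ij}\subset[0,r_i)$ of measure $a_{ij}$ recursively. At step $l$, take the union of the sets $W_{i,l-1}$ with $u_{i,l-1}>0$. By (\ref{eq:room}), it can be enlarged to measure $\delta_l$ by adding a part of $[r_{l-1},r_l)$. Split the result into the sets $W_{lj}$, $j\ge l$. By induction, the sets $W_{ij}$ with $[i,j]\ni l$ are disjoint. Put $U_0=0$ and $U_l=\sum_{[i,j]\ni l}u_{ij}\mathbf 1_{W_{ij}}$. Then $U_l$ differs from $U_{l-1}$ on a set of measure at most $\delta_l$. By (\ref{eq:kkt}), $\int U_l=1$ and $\sum_lw_l\int U_l^2=1/\Gamma$.

The map $(U_1,\ldots,U_S)$ has finitely many level sets in $[0,1)$. Let $\alpha_1,\ldots,\alpha_J$ be their positive measures, and let $U_{lj}$ be the value of $U_l$ on the $j$-th one. For large $n$, apply Lemma~\ref{lem:blocks} with $b_j=\lfloor\alpha_jn\rfloor-1$, and set
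\[
f_{n_l}=\sum\nolimits_j\frac{\alpha_jU_{lj}}{b_j}\,Y_j .
\]
The blocks whose coefficients change at step $l$ contain at most $\delta_ln-1\le n_l-n_{l-1}$ neurons. After padding with zero coefficients, these functions are therefore the configurations of one SNN. Since $\sum_j\alpha_jU_{lj}=1$, (\ref{eq:blocks}) gives
\[
n\|f-f_{n_l}\|^2\le\sigma^2\!\int U_l^2+O(n^{-1/4}),
\]
where the constant depends only on $r$ and $w$. Multiply by $w_l$ and sum over $l$. \qed

\section{Proof of Theorem~\ref{th:all}}\label{app:t2}
\subsection{Upper Bound}
Run the construction of Sec.~\ref{sec:4} with the blocks of Lemma~\ref{lem:blocks}. Use the notation of Lemma~\ref{lem:window}. Up to absolute constant factors, $K$ equals $M^\gamma$, where $\gamma=\ln2/(3\ln R)\in(1/7,1/6)$. The two lemmas give
\begin{align}
\|f-F_t\|&\le\sigma\sqrt{\Cs/M}+O\big(K^{-1}M^{-1/2}+KM^{-3/4}\big)\nonumber\\
&\le\sigma\sqrt{\Cs/M}+O\big(M^{-4/7}\big).\label{eq:check}
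\end{align}
The last bound also holds for $F_{t'}$, whose value of $M$ is larger.

It remains to order the $N=m_{t'}-m_t$ terms $v_1,\ldots,v_N$ of $F_{t'}-F_t$. They come from whole blocks, and the coefficient of $g_{jl}$ is at most $R^{-t}|\beta_{jl}|$ in absolute value. Hence
\[
\sum\nolimits_l\|v_l\|^2\le24NR^{-2t}=O\big(1/(MK)\big)=O\big(M^{-8/7}\big).
\]
Let $\bar v$ be their mean. The vectors $v_l-\bar v$ sum to zero. Whenever some of them have been chosen, one of the others therefore has a nonpositive inner product with the current partial sum. Choose that one next. Then every partial sum of the $v_l-\bar v$ has squared norm at most $\sum_l\|v_l-\bar v\|^2\le\sum_l\|v_l\|^2$.

With this order, each $f_m$ with $m_t\le m\le m_{t'}$ lies within $O(M^{-4/7})$ of the line segment from $F_t$ to $F_{t'}$. Thus (\ref{eq:check}) holds with $f_m$ in place of $F_t$. Lemma~\ref{lem:window} gives $m\le M(1+O(M^{-1/7}))$, so
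\[
m\|f-f_m\|^2\le\Cs\sigma^2+O(M^{-1/14}).
\]
Since $m=O(M)$ and $m_0=1$, this proves (\ref{eq:main}) for all $m\ge1$.

\subsection{Lower Bound}
Suppose that $\limsup_mm\|f-f_m\|^2=C\sigma^2<\infty$ for the simplex dictionary. By (\ref{eq:simplex}), $s_m\to1$ and $\sum_{m\le S}|u^{(m)}|^2\le(C+o(1))\ln S$ as $S\to\infty$. Apply (\ref{eq:welchS}) with $k=1$ to $A_m=\operatorname{diag}(u^{(m)})$, restricted to the coordinates used up to width $S$. Its right side is $(\Cs+o(1))\ln S$. Hence $C\ge\Cs$. \qed

\section{Proof of Theorem~\ref{th:relu}}\label{app:t3}
We prove the lower bounds with free affine terms and the upper bounds without them.

\subsection{Reduction to Gaussian Space}
Let $z=(z_0,z')$ be standard Gaussian in $\RB^{1+d}$, and define $(T\varphi)(z)=|z_0|\,\varphi(z'/z_0)$. Under the probability measure with density $z_0^2$ relative to the Gaussian, $x=z'/z_0$ has density proportional to
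\[
\int|z_0|^{d+2}e^{-z_0^2(1+|x|^2)/2}\,dz_0\ \propto\ (1+|x|^2)^{-(d+3)/2}.
\]
Hence $T$ is an isometry into Gaussian $L^2$, and $Tg_\omega=|\omega\cdot z|$.

Expand $|y|=\sum_{l\ge0}\eta_lh_{2l}(y)$ in orthonormal Hermite polynomials. Then $\sum_l\eta_l^2=1$, $\eta_0^2=2/\pi$, and $\eta_1^2=1/\pi$. Thus $\sigma_q^2=\sum_{l\ge q}\eta_l^2$. We use the Wiener chaos decomposition~\cite{janson}: components of different degrees are orthogonal, and the chaos of degree $2l$ is isometric to the symmetric tensors of order $2l$ through
\[
h_{2l}(\omega\cdot z)\longleftrightarrow\omega^{\otimes l}(\omega^{\otimes l})^{\mathsf T},\qquad|\omega|=1 .
\]
Here tensors are written as symmetric matrices with the Frobenius norm. The matrix on the right has rank one and trace one.

Let $\Pi$ be $T$ followed by the projection onto the degrees at least $2q$. Then
\begin{equation}\label{eq:gram}
\langle\Pi g_\omega,\Pi g_{\omega'}\rangle=\sum\nolimits_{l\ge q}\eta_l^2(\omega\cdot\omega')^{2l}.
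\end{equation}
For independent uniform $\omega,\omega'$, the mean of (\ref{eq:gram}) is at most $\EB(\omega\cdot\omega')^{2q}\le3(d+1)^{-q}$. Therefore $\|\Pi f\|^2=o(1/n)$ in both regimes.

\subsection{Lower Bounds}
By homogeneity and the identity $2\relu(y)=|y|+y$, a ReLU SNN with free affine terms has the form
\[
f_{ik}(x)=\sum\nolimits_{j\le ik}c_jg_{\omega_j}(x)+\gamma_i+v_i\cdot x .
\]
Put $s_i=\gamma_i+\sum_{j\le ik}c_j$, and let $e_0=(1,0,\ldots,0)$. The constant function $1$ is $g_{e_0}$. The function $T(v\cdot x)=\operatorname{sign}(z_0)\,v\cdot z'$ has mean zero. Its component of degree $2l$ is a multiple of $h_{2l-1}(z_0)\,v\cdot z'$, and hence of the derivative of $h_{2l}(\omega\cdot z)$ at $\omega=e_0$ in the tangent direction $(0,v)$. The corresponding matrix is $\zeta\tilde\zeta^{\mathsf T}+\tilde\zeta\zeta^{\mathsf T}$, where $\zeta=e_0^{\otimes l}$ and $\tilde\zeta\perp\zeta$. It has trace zero.

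For each $l\ge1$ with $\eta_l\ne0$, the component of $Tf_{ik}$ of degree $2l$ is therefore $\eta_lA_{il}$, where
\[
A_{il}=\sum\nolimits_{j\le ik}c_j\,\omega_j^{\otimes l}(\omega_j^{\otimes l})^{\mathsf T}+N_{il},
\]
with $\rank N_{il}\le2$ and $\tr N_{il}=\gamma_i$. Setting $A_{0l}=0$, we have
\[
\tr A_{il}=s_i,\qquad\rank(A_{il}-A_{i-1,l})\le k+4 .
\]
The means of $Tf$ and $Tf_{ik}$ are $\eta_0$ and $\eta_0s_i$. An error of order $O(1/n)$ thus forces $s_i\to1$. By the triangle inequality, it also implies
\begin{equation}\label{eq:red}
\|f-f_{ik}\|^2\ge\sum\nolimits_{l\ge q}\eta_l^2\|A_{il}\|_F^2-o(1/n).
\end{equation}

For a single network of width $ik$, use $\|A_{il}\|_F^2\ge s_i^2/(ik+2)$ in (\ref{eq:red}). This gives $E_{ik}\ge(1-o(1))\sigma_q^2/(ik)$. The matching upper bound is shown in the next subsection.

Now let $\kappa$ be achievable, so that $\|f-f_{ik}\|^2\le(\kappa_i+o(1))\sigma_q^2/(ik)$. Apply Lemma~\ref{lem:welch} for each $l\ge q$ with $k+4$ in place of $k$, multiply by $\eta_l^2$, and sum over $l$. The traces do not depend on $l$ and tend to $1$. By (\ref{eq:red}), inequality (\ref{eq:welchS}) yields $\sum_i\kappa_i/i\ge\Cs\ln^2(S+1)/H_S$, which is (\ref{eq:relu}). For $S=2$, inequality (\ref{eq:welch2}) yields
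\begin{equation}\label{eq:lines}
2\rho^2\kappa_1+(1-\rho^2)\kappa_2\ge1+\rho,\qquad0<\rho<1 .
\end{equation}
Taking $\rho$ small shows that $\kappa_2>1$. If $\kappa_2<3/2$, then (\ref{eq:lines}) with $\rho=2(\kappa_2-1)$ gives $\kappa_1\ge(1+\rho)^2/(4\rho)$. If $\kappa_2\ge3/2$, then (\ref{eq:curve}) holds with $\rho=1$, because $\kappa_1\ge1$.

\subsection{Completing the Proof of Theorem~\ref{th:relu}}
Put $D=1$ if $q=1$, and $D=d+1$ if $q=2$. Let $L=\lceil n/D\rceil$. We choose $L$ functions $\bar g_1,\ldots,\bar g_L$, each the average of $g_\omega$ over $D$ orthonormal directions, such that
\begin{equation}\label{eq:transfer}
\Big\|f-\sum_ju_j\bar g_j\Big\|\le(1+o(1))\frac{\sigma_q|u|}{\sqrt D}+o(n^{-1/2})
\end{equation}
uniformly over all $u$ with $\sum_ju_j=1$.

For any choice of directions, $T\bar g_j$ and $Tf$ agree in all degrees below $2q$. Indeed, both are even and have mean $\eta_0$. For $q=2$, both have $\eta_1/(d+1)$ times the identity matrix as their component of degree two. By (\ref{eq:gram}), the Gram matrix of the $\Pi\bar g_j$ has nonnegative entries and diagonal $\sigma_q^2/D$. By Gershgorin's theorem and $\|\Pi f\|^2=o(1/n)$, (\ref{eq:transfer}) follows if the off-diagonal row sums are $o(1/D)$.

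For $q=1$, take $L=n$ orthonormal directions, which makes these sums zero. For $q=2$, draw $2L$ independent uniformly random orthonormal bases. Each off-diagonal entry has mean at most $3/D^2$, so for some outcome these entries sum to at most $12L^2/D^2$. At least $L$ rows then have an off-diagonal sum of at most $12L/D^2$. Keep the corresponding bases. Since $L=o(D)$, this proves (\ref{eq:transfer}).

Let $k'=\lfloor(k-2)/D\rfloor$, so that $k'\to\infty$ and $Dk'/k\to1$. We have $|y|=2\relu(y)-y$, and an affine function is a difference of two ReLU neurons. One segment can therefore realize any combination of $k'$ of the $\bar g_j$. Averaging $ik'$ of them gives $E_{ik}\le(1+o(1))\sigma_q^2/(ik)$. In the rest of the proof, a block of size $b$ is the plain sum of $b$ previously unused functions $\bar g_j$. At most $Sk'\le L$ of them are needed.

For (a), run the construction of Sec.~\ref{sec:4} with these blocks. In each segment, advance through as many checkpoints as $k'$ terms allow. By Lemma~\ref{lem:window}, the gaps between the checkpoint widths involved are $o(k')$. Segment $i$ thus ends at a checkpoint with $m_t=(1-o(1))ik'$. By the same lemma, its weights satisfy $\sum_ju_j=1$ and $|u|^2\le(\Cs+o(1))/(ik')$. Now (\ref{eq:transfer}) shows that $(\Cs,\ldots,\Cs)$ is achievable.

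For (b), take three blocks of sizes $b_1=\lfloor\rho k'/(1+\rho)\rfloor$ and $b_2=b_3=k'-b_1$. Set
\[
f_k=\frac{Y_1}{2b_1}+\frac{Y_2}{2b_2},\qquad f_{2k}=\frac{Y_1+Y_3}{2k'}+\frac{Y_2}{2b_2}.
\]
Each segment uses $k'$ terms, and both weight vectors sum to one. Their squared norms are
\[
\frac1{4b_1}+\frac1{4b_2}\sim\frac{(1+\rho)^2}{4\rho\,k'},\qquad\frac1{4k'}+\frac1{4b_2}\sim\frac{1+\rho/2}{2k'} .
\]
By (\ref{eq:transfer}), every vector satisfying (\ref{eq:curve}) is achievable. \qed

\end{document}
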